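# Gaussian Embedding with One Observation and a Hidden Context Graph: An Isoperimetric Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian embedding describes $m$ vectors in $\mathbb R^p$ through a context graph and a rank $r$ matrix $M$. Yu, Yang, Zhao, Kolar and Wang showed that one observation gives squared error $O(rp/m)$ when the graph is known. We prove sharp lower bounds for the case where one does not know which vector sits at which node. Suppose that the vectors are standardized, $M$ is a small multiple of a projection, and $rp=m^{\gamma}$. For every vertex-transitive graph of bounded degree, the problem jumps from no recovery to consistent recovery at $\|M\|_F^2=a_G(\gamma)\log m$. The constant $a_G(\gamma)$ is an explicit function of the edge-isoperimetric profile of the graph. As $\gamma$ varies, it has two phases for the chain, three for the lattice, and infinitely many for the windows used in word embedding. The embedding can be learnable even when no positive fraction of the edges is. We also determine the minimax rate over general rank $r$ matrices when $m$ is polynomial in $p$.

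## 1 Introduction

An exponential family embedding [1] predicts each data vector from its neighbors in a context graph, using a low rank parameter that all nodes share. For the Gaussian family, Yu et al. [2] proved that this parameter can be estimated from a single vector per node. Their squared error is $O(rp/m)$, the order one expects from $m$ independent samples.

This guarantee takes the graph as given. In applications the graph records the order of a sequence or the positions of neurons, and such labels can be lost while the vectors survive. The dependence among the vectors is then still present, but we cannot see where it lies. We ask how much of the guarantee can be kept. We give the statistician the shape of the graph and hide only its labeling, so our lower bounds also hold when less is known. There are three contributions.

**1)** We find the exact signal strength at which a standardized embedding becomes learnable (Theorem 4). With a known graph, $\|M\|_F^2\gg rp/m$ suffices. With a hidden graph, the threshold is $a_G(\gamma)\log m$, where

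$$a_G(\gamma)=\min_{2\le v\le m}\frac{b(v,\gamma)}{e_G(v)} .$$

Here $e_G(v)$ is the largest number of edges spanned by $v$ nodes, and $b$ is an explicit function that does not depend on $G$.

**2)** We evaluate the threshold for the three context structures of [2] (Corollary 6). On a chain, single edges always determine it. On a lattice, either single edges or the whole graph do. For a window of width $\omega\ge2$, it is determined by finite clusters whose size diverges as $\gamma\to1$. Thus two graphs of the same degree can have different thresholds.

**3)** We show that hiding the graph adds a term of order at least $\min\{r,\log p\}$ to the minimax risk when the conditional covariance is unknown, as it is in [2] (Theorem 5). This term does not decrease with $m$, and it is sharp when $m$ is polynomial in $p$.

### 1.1 Related Work

**Learning from one observation.** Dagan et al. [3] bound the error of estimating an Ising model from one sample by the metric entropy of the family of interaction matrices. The upper bound in Theorem 5 is of this type. Their lower bounds concern the whole interaction matrix. Such bounds leave open whether $M$ can be learned without learning the graph, and we show that it often can.

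**Shuffled data.** The closest work is on the broken sample problem, where the hidden graph is a matching. Bai and Hsing [4] and Jiao, Wu and Xu [5] compute the second moment of the likelihood ratio and characterize when a known correlation is detectable. Han and Niles-Weed [6] compare shuffled independent variables with an i.i.d. sample. These calculations use independence across pairs or coordinates, which fails on a connected context graph. Recent work on multi-view matching [7, 8, 9] gives thresholds for recovering the permutations, and [8, 9] also treat unknown covariances or rotations. In our problem the permutation is a nuisance and the target has $rp$ parameters. We therefore need the error exponent of the best test on the scale $m^\gamma$, far beyond the point where detection becomes possible.

**Hidden graphs.** Ding, Wu, Xu and Yang [10] find the recovery thresholds of a hidden nearest neighbor graph from independent edge weights. Mossel et al. [11] relate the recovery of a planted graph to the expectation thresholds of its subgraphs. For windows, our endpoint $a_G(1)=2/\omega+o(1)$ agrees with the almost exact recovery threshold of [10]. To our knowledge, the dependence on the graph for $\gamma<1$ is new.

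**Techniques.** Our lower bound is a truncated second moment argument in the tradition of Ingster [12]. The curve $b(2,\gamma)$ has the two-regime form of the detection boundary for sparse mixtures [12, 13]. The term "all-or-nothing" is used as in [14]. Counting highly correlated pairs is a known test for broken samples (see [5, Section 2.1]), and we self-normalize it as in [15].

## 2 Background

Let $G$ be a graph on $[m]$ with adjacency matrix $A$, and let $X=(x_1,\dots,x_m)\in\mathbb R^{p\times m}$. Gaussian embedding posits

$$x_j\mid (x_k)_{k\ne j}\sim N\Big(M\sum_k A_{jk}x_k,\ \Sigma\Big),\qquad M=VV^\top,\quad V\in\mathbb R^{p\times r}.$$

The joint precision matrix must be symmetric, so we require $\Sigma M=M\Sigma$. If $\|A\|_2\|M\|_2<1$, the stacked vector has the law

$$X_{\rm col}\sim N\big(0,\ (I-A\otimes M)^{-1}(I\otimes\Sigma)\big). \tag{1}$$

The rate $rp/m$ of [2] is stated under two assumptions. Assumption EC bounds the eigenvalues of $\mathbb E[XA^2X^\top/m]$ from above and below. Assumption SC bounds $\|A\|_2$ and the covariance in (1).

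The examples in [2] are the chain, the $\omega$-nearest neighbor graph and the square lattice. With periodic boundaries they satisfy the following assumption, which we make throughout.

**Assumption VT.** $G$ is vertex-transitive, and its degree $D\ge1$ is fixed.

Let $\mathcal M$ be the set of $p\times p$ matrices $M\succeq0$ with rank at most $r$ and $\|M\|_2\le 1/(4D)$. We always take $1\le r\le p/2$, $M\in\mathcal M$ and $I/2\preceq\Sigma\preceq I$. The covariance in (1) then has spectrum in $[2/5,4/3]$, so EC and SC hold in all our lower bounds. Constants $c,C>0$ may depend on $D$ and on parameters declared fixed.

## 3 Gaussian Embedding Model with Hidden Context

For a permutation $\pi\in S_m$ and an $m\times m$ matrix $Y$, write $Y^\pi_{jk}=Y_{\pi(j)\pi(k)}$. Let $G^\pi$ be the graph with adjacency matrix $A^\pi$. We observe one draw from (1) with $A^\pi$ in place of $A$. The graph $G$ is known and $\pi$ is not.

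The marginal covariance of $x_j$ may reveal something about $M$. The next example removes this source of information and keeps only the dependence between nodes.

**Example (standardized embedding).** Let $M=\theta UU^\top$, where $U\in\mathbb R^{p\times r}$ has orthonormal columns and $0<\theta\le1/(4D)$. By transitivity,

$$g(\theta)=[(I-\theta A)^{-1}]_{jj}=1+D\theta^2+\cdots$$

does not depend on $j$. Take $\Sigma=I-(1-1/g(\theta))UU^\top$. Then each $x_j$ is $N(0,I_p)$, and

$$X_{\rm col}\sim N(0,\ I+R^\pi\otimes UU^\top),\qquad R=g(\theta)^{-1}(I-\theta A)^{-1}-I .$$

The matrix $R$ is symmetric with zero diagonal. The Neumann series gives

$$0\le R_{jk}\le2(D\theta)^{{\rm dist}(j,k)},\qquad \sum_kR_{jk}\le\delta:=\tfrac43D\theta\le\tfrac13,\qquad \|R-\theta A\|_2\le C\theta^2. \tag{2}$$

We measure accuracy in this example by the overlap ${\rm ov}(\hat U,U)=\|\hat U^\top U\|_F^2/r$, where $\hat U$ also has $r$ orthonormal columns. A random guess has mean overlap $r/p$. The relative squared error of $\theta\hat U\hat U^\top$ is $2(1-{\rm ov})$.

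**Definition (threshold).** For $v\ge2$ and $0<\gamma\le1$, let

$$b(v,\gamma)=\sup_{0<\lambda\le1}\frac{2}{1+\lambda}\Big(v-1-\frac{1-\gamma}{\lambda}\Big)
=\begin{cases}v-2+\gamma,& v+3\gamma\le4,\\[2pt] 2\big(\sqrt{v-\gamma}-\sqrt{1-\gamma}\big)^2,& v+3\gamma\ge4.\end{cases} \tag{3}$$

Let $e_G(v)$ be the largest number of edges of $G$ spanned by $v$ nodes, and set

$$a_G(\gamma)=\min_{2\le v\le m}\frac{b(v,\gamma)}{e_G(v)}.$$

Since $b(v,\gamma)\ge v-2+\gamma\ge\gamma v/2$ and $e_G(v)\le Dv/2$, we have $\gamma/D\le a_G(\gamma)\le b(2,\gamma)\le2$. Also $b(v,\gamma)/(2v)\to1$ as $v\to\infty$, uniformly in $\gamma$. Hence the increasing functions $a_G$ are continuous on $(0,1]$, uniformly over $G$.

### 3.1 Estimation Procedures

We use two procedures to show that our lower bounds are sharp. Both take exponential time.

**Subspace scan.** Apply a fresh uniform permutation to the columns of $X$. Then form $\tilde X=\sqrt\beta X+\sqrt{1-\beta}X'$, where $X'$ is independent standard Gaussian noise. Let $\mathcal W$ be a minimal $m^{-2}$-net, in Frobenius norm, of the $p\times r$ matrices with orthonormal columns. Return any $W\in\mathcal W$ with $W^\top\tilde X\in\mathcal T$, or an arbitrary $W$ if there is none. The level $\beta$ and the test $\mathcal T$ depend on $G,\theta,r,\gamma$ and are specified in the appendix.

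**Least squares.** Let $\mathcal N$ be a maximal $\sqrt{rp/m}$-separated subset of $\mathcal M$ in Frobenius norm. Minimize the loss of [2], namely $\|X-M'XA^{\pi'}\|_F^2$, jointly over $M'\in\mathcal N$ and $\pi'\in S_m$.

## 4 Theoretical Result

### 4.1 Sharp Threshold

For a symmetric matrix $0\preceq B\preceq I$ of any size, let

$$P_B^\pi=N(0,I+R^\pi\otimes B),\qquad \bar P_B=\mathbb E_\pi P_B^\pi,\qquad Q=N(0,I),\qquad s=\theta^2\|B\|_F^2 .$$

Here $\mathbb E_\pi$ averages over a uniform permutation. The standardized embedding has $B=UU^\top$ and $s=\|M\|_F^2$. Put $L_\pi=dP_B^\pi/dQ$ and $F(\pi)=\log\mathbb E_Q[L_{\rm id}L_\pi]$. Let $K(\pi)$ be the number of edges common to $G$ and $G^\pi$.

**Lemma 1.** For all $m$, all $\theta\le1/(4D)$ and all $q\ge1$,

$$\log\mathbb E_\pi e^{F}\le Cs\,e^{Cs},\qquad \log\mathbb E_\pi e^{q(F-sK)}\le Cqs\,e^{Cq\theta s}.$$

The first bound controls $1+\chi^2(\bar P_B\|Q)=\mathbb E_\pi e^F$ uniformly in $m$. The second shows that for small $\theta$ only the common edges matter. The next two lemmas show that $a_G(\kappa)\log m$ is the signal needed to test $\bar P_B$ against $Q$ at level about $\exp(-m^\kappa)$.

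**Lemma 2.** Fix $\kappa,\epsilon\in(0,1)$, and let $\theta\to0$ as $m\to\infty$. For large $m$, every $B$ with $s\le(1-\epsilon)a_G(\kappa)\log m$ and every event $\mathcal T$ satisfy

$$\bar P_B(\mathcal T)\le e^{-m^\kappa}+e^{Cm^\kappa}Q(\mathcal T)^{1/2}.$$

**Lemma 3.** Fix $\kappa,\epsilon\in(0,1)$, and let $\theta\to0$ as $m\to\infty$. Suppose that $B=\beta I_r$ with $r\le m$, and that $(1+\epsilon)a_G(\kappa)\log m\le s\le4\log m$. Then there are events $\mathcal T$ with $\bar P_B(\mathcal T)\to1$ and $Q(\mathcal T)\le e^{-m^\kappa}$.

There are roughly $e^{rp}$ candidate subspaces, which selects the relevant value of $\kappa$.

**Assumption HD.** As $m\to\infty$, we have $\theta\to0$ and $rp=m^{\gamma+o(1)}$ for a fixed $\gamma\in(0,1)$.

Near the threshold, $\theta\to0$ is equivalent to $r\gg\log m$.

**Theorem 4.** Consider the standardized embedding under VT and HD, with $U$ and $\pi$ independent and uniform. Fix $\epsilon\in(0,1)$.

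(a) If $\|M\|_F^2\le(1-\epsilon)a_G(\gamma)\log m$, every estimator has ${\rm ov}(\hat U,U)\le r/p+o_P(1)$.

(b) If $\|M\|_F^2\ge(1+\epsilon)a_G(\gamma)\log m$, the subspace scan has ${\rm ov}(\hat U,U)\to1$ in probability. This holds uniformly over fixed $U$ and $\pi$.

(c) If $\|M\|_F^2\le(1-\epsilon)a_G(1)\log m$, every list of $Dm/2$ pairs computed from $X$ and $U$ contains $o(m)$ edges of $G^\pi$ in expectation.

Parts (a) and (b) give an all-or-nothing transition. Between $a_G(\gamma)\log m$ and $a_G(1)\log m$, the embedding is learnable and the contexts are not.

### 4.2 Minimax Rate

We now allow any $M\in\mathcal M$ and drop HD. Let

$$\mathfrak R=\inf_{\hat M}\ \sup_{M,\Sigma,\pi}\mathbb E\|\hat M-M\|_F^2,$$

and let $\mathfrak R_I$ be the same risk with $\Sigma=I$ known.

**Theorem 5.** Under VT, for all $m\ge p\ge 2r$,

$$c\Big(\frac{rp}m+\min\{r,\log p\}\Big)\le\mathfrak R\le C\Big(\frac{rp}m+\min\{r,\log m\}\Big),$$

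$$\mathfrak R_I\asymp\frac{rp}m+\min\Big\{r\sqrt{\frac pm},\ \log p\Big\}.$$

For fixed $r$ and unknown $\Sigma$, no estimator is uniformly consistent. For fixed $r$ and $\Sigma=I$, the squared error slows from order $p/m$ to order $\sqrt{p/m}$.

## 5 Three Context Structures

**Corollary 6.** Fix $\gamma\in(0,1)$ and let $m\to\infty$.

(a) For the chain, $a_G(\gamma)\to b(2,\gamma)$. The formula changes at $\gamma=2/3$.

(b) For the square lattice, $a_G(\gamma)\to\min\{b(2,\gamma),1\}$. The formula changes at $\gamma=2/3$ and $\gamma=7/8$.

(c) For the $\omega$-nearest neighbor graph with $\omega\ge2$,

$$a_G(\gamma)\to\inf_{v\ge2}\frac{b(v,\gamma)}{\sum_{i=1}^{v-1}\min(i,\omega)} .$$

As $\gamma\to1$, the minimizing $v$ is asymptotic to $(\omega-1)^2/(4(1-\gamma))$. Every sufficiently large $v$ is the unique minimizer on some interval of $\gamma$.

In all three cases $a_G(1)\to4/D$.

Table 1 evaluates these formulas. Its last two rows have the same degree and the same limit of $a_G(1)$, but different thresholds.

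**Table 1.** Limit of $a_G(\gamma)$, with the optimal cluster size in parentheses.

| $\gamma$ | 0.5 | 0.6 | 0.75 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| Chain | 0.500 (2) | 0.600 (2) | 0.764 (2) | 1.073 (2) | 1.638 (2) |
| Lattice | 0.500 (2) | 0.600 (2) | 0.764 (2) | 1 ($\infty$) | 1 ($\infty$) |
| 2-nearest neighbor | 0.500 (2) | 0.560 (3) | 0.667 (3) | 0.834 (5) | 0.980 (27) |

## 6 Conclusion

The guarantee of [2] cannot be extended to a hidden context graph. Without the labels, the signal $\|M\|_F^2$ must grow logarithmically, and the densest subgraphs of each size determine the exact constant.

Several questions remain open. Our threshold requires transitivity and equal, vanishing nonzero eigenvalues of $M$. The two bounds on $\mathfrak R$ differ when both $r$ and $\log m$ are much larger than $\log p$. We also do not know what polynomial time can achieve.

## A Technical proofs

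### A.1 Proof of Lemma 1

For symmetric $S,S'$ of norm at most $1/3$, the likelihood ratios of $N(0,I+S)$ and $N(0,I+S')$ have inner product $\det(I-SS')^{-1/2}$ in $L^2(Q)$. Hence

$$F(\pi)=\sum_{k\ge1}\frac{{\rm tr}(B^{2k})}{2k}\,{\rm tr}\big((RR^\pi)^k\big),\qquad {\rm tr}(B^{2k})\le\|B\|_F^2. \tag{4}$$

Call a law $\nu$ on $S_m$ *$\Lambda$-smooth* if $\nu(\pi)\le\Lambda\nu(\pi')$ whenever $\pi$ and $\pi'$ differ by a transposition. Condition such a law on $n$ values of $\pi$. Then any further event $\{\pi(i)=j\}$ has probability at most $\Lambda/(m-n)$. Indeed, for each unused $j'$, a transposition maps this event bijectively onto $\{\pi(i)=j'\}$ and preserves the conditioning.

We claim that every $\Lambda$-smooth $\nu$ satisfies

$$\mathbb E_\nu\,{\rm tr}\big((RR^\pi)^k\big)\le4k^2\Lambda\delta^{2k}. \tag{5}$$

For $k>m/4$ this follows from the bound $m\delta^{2k}$. Let $k\le m/4$. The matrix $T=R/\delta$ is symmetric and substochastic, with zero diagonal. Draw $\pi\sim\nu$, and run a killed walk $y_0=i,y_1,\dots,y_{2k}$ that uses $T$ at odd steps and $T^\pi$ at even steps. Then $\mathbb E_\nu[(TT^\pi)^k]_{ii}$ is at most the probability that the walk revisits a node.

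Put $z_l=\pi(y_l)$, and consider the event that the first revisit occurs at step $n+1$. Suppose $n$ is odd. Condition on $(y_l,z_l)_{l<n}$ and on $y_n$, with $y_0,\dots,y_n$ distinct. The probability of this history depends on $\pi$ only through the constraints $\pi(y_l)=z_l$ for $l<n$. So the conditional point masses of $z_n$ are at most $\Lambda/(m-n)$. The next step is therefore a revisit with probability at most

$$\frac{\Lambda}{m-n}\sum_{z}\sum_{l<n}T_{z z_l}\le\frac{n\Lambda}{m-n}.$$

For even $n$, exchange the roles of $y$ and $z$. Summing over $n<2k$ and over $i$ proves (5). By (4), it follows that $\mathbb E_\nu F\le C\Lambda s$.

Now let $\pi,\pi'$ differ by a transposition. For any $Y$, the matrix $Y^\pi-Y^{\pi'}$ has rank at most 4, so its nuclear norm is at most $8\|Y\|_2$. Telescoping shows that ${\rm tr}((RR^\pi)^k)$ changes by at most $8k\delta^{2k}$. Thus $F$ changes by at most $Cs$, and its terms with $k\ge2$ change by at most $C\theta^2s$ in total. With $E=R-\theta A$, the first term of (4) minus $sK(\pi)$ equals

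$$\tfrac12\|B\|_F^2\big[{\rm tr}(ER^\pi)+\theta\,{\rm tr}(AE^\pi)\big].$$

By (2), it follows that $F-sK$ changes by at most $C\theta s$.

For any function $f$ and the law $\nu\propto e^f$, Jensen's inequality gives $\log\mathbb E_\pi e^f\le\mathbb E_\nu f$. Take first $f=F$, for which $\Lambda=e^{Cs}$. Then take $f=q(F-sK)\le qF$, for which $\Lambda=e^{Cq\theta s}$. ∎

### A.2 Proof of Lemma 2

For a graph $H$ on a subset of $[m]$, let $v_H$ and $e_H$ be its numbers of nodes and edges. Define its score by

$$Z_H=\theta\sum_{\{j,k\}\in H}x_j^\top Bx_k .$$

We need its moment generating function under three laws.

**Lemma 7.** Let $\theta\to0$. Let $H$ range over a family of vertex-disjoint graphs of maximum degree at most $D$, and let the real numbers $t_H$ be bounded by a fixed constant. Then

$$\log\mathbb E\exp\Big(\sum_Ht_HZ_H\Big)=s\sum_H\Big[e_H\big(\mu t_H+t_H^2/2\big)+O(\theta v_H)\Big]$$

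in each of the following cases:

- $\mu=0$, under $Q$;
- $\mu=1$, under $P_B^{\rm id}$, if every $H\subset G$;
- $\mu=2$, under the law $e^{-F(\pi)}L_{\rm id}L_\pi\,dQ$, if every $H\subset G\cap G^\pi$.

*Proof.* Diagonalize $B$. Under each law the rows of the data are independent centered Gaussian vectors. The row belonging to an eigenvalue $\beta$ has covariance $I+\Gamma$, with $\|\Gamma-\theta\beta J\|_2\le C\theta^2\beta$. Here $J$ equals $0$, $A$ and $A+A^\pi$, respectively. In the third case this follows from (2), because the precision matrix is $(I+\beta R)^{-1}+(I+\beta R^\pi)^{-1}-I$.

Let $T=\sum_H t_HA_H$, where $A_H$ is the adjacency matrix of $H$. It has trace zero, bounded spectral norm, and nuclear norm $\|T\|_*=O(\sum v_H)$. The row contributes

$$-\tfrac12\log\det\big(I-\theta\beta T(I+\Gamma)\big)=\theta^2\beta^2\Big[\tfrac12{\rm tr}(TJ)+\tfrac14{\rm tr}(T^2)+O(\theta\|T\|_*)\Big].$$

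Since ${\rm tr}(TJ)=2\mu\sum t_He_H$ and ${\rm tr}(T^2)=2\sum t_H^2e_H$, summing over the rows proves the lemma. ∎

**Step 1: counting.** In the rest of this subsection, a *family* is a set of vertex-disjoint connected subgraphs of $G$, each with at least one edge. Put

$$w_H=v_H-2+\kappa\ge\kappa v_H/2 .$$

There are at most $mC^v$ connected subgraphs with $v$ nodes. So for fixed $c>0$ and large $m$,

$$\sum_{\text{families}}\ \prod_Hm^{\kappa-1-cw_H}\le\exp\Big(m^\kappa\sum_{v\ge2}C^vm^{-c\kappa v/2}\Big)\le e^{m^\kappa}. \tag{6}$$

A family covering $n$ nodes has at most $\prod_HmD^{v_H-1}$ embeddings in $G$. Each is the restriction of $\pi$ with probability $(m-n)!/m!\le(3/m)^n$. Thus the family lies in $G^\pi$ with probability at most $\prod_H(3D)^{v_H}m^{\kappa-1-w_H}$.

Let $\Phi(\pi)$ be the sum of $w_H$ over the components of $G\cap G^\pi$ that contain an edge. By (6), for every fixed $c>0$ and large $m$,

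$$\mathbb E_\pi\, m^{(1-c)\Phi(\pi)}\le e^{m^\kappa}. \tag{7}$$

**Step 2: truncation.** Given $H$, let $\lambda^*$ attain $b=b(v_H,\kappa)$ in (3). This means that

$$\tfrac{1+\lambda^*}2\,b+\big(\tfrac1{\lambda^*}-1\big)(1-\kappa)=w_H .$$

Set $\lambda_H=\max\{\lambda^*,\epsilon/2\}$. Replacing $b$ by $(1-\epsilon)b$ lowers the left side by at least $\epsilon b/2$. Then replacing $\lambda^*$ by $\lambda_H$ raises it by at most $\epsilon b/4$. Since $b\ge w_H$, and $e_Hs\le(1-\epsilon)b\log m$ by hypothesis, we obtain

$$\tfrac{1+\lambda_H}2\,e_Hs+\big(\tfrac1{\lambda_H}-1\big)(1-\kappa)\log m\le(1-\epsilon/4)\,w_H\log m. \tag{8}$$

Define

$$u_H=\Big(1+\frac{\lambda_H}2\Big)e_Hs+\Big(\frac{1-\kappa}{\lambda_H}+\frac{\epsilon w_H}{16}\Big)\log m .$$

Let $\mathcal E$ be the event that $\sum_H\lambda_H(Z_H-u_H)\le2m^\kappa$ for every family. Lemma 7 with $\mu=1$ gives, for each family,

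$$\mathbb E\exp\Big(\sum_H\lambda_H(Z_H-u_H)\Big)\le\prod_Hm^{\kappa-1-\epsilon^2w_H/64}.$$

Markov's inequality and (6) yield $P_B^{\rm id}(\mathcal E^c)\le e^{-m^\kappa}$.

**Step 3: second moment.** Fix $\pi$, and let $H$ range over the components counted in $\Phi(\pi)$. Put $t_H=1-\lambda_H$, so that $0\le t_H\le2\lambda_H/\epsilon$. Apply the definition of $\mathcal E$ to the components with $Z_H>u_H$. This gives

$$1_{\mathcal E}\le\exp\Big(4m^\kappa/\epsilon-\sum_Ht_H(Z_H-u_H)\Big).$$

We now use Lemma 7 with $\mu=2$ and parameters $-t_H$. Since $K(\pi)=\sum e_H$,

$$\log\mathbb E_Q[1_{\mathcal E}L_{\rm id}L_\pi]\le F-sK+\frac{4m^\kappa}\epsilon+\sum_H\Big[e_Hs\big(1-2t_H+\tfrac12t_H^2\big)+t_Hu_H+O(\theta sv_H)\Big].$$

Each bracket equals the left side of (8) plus $(t_H\epsilon/16+O(\theta))w_H\log m$. The sum is therefore at most $(1-\epsilon/8)\Phi(\pi)\log m$.

Apply Hölder's inequality with conjugate exponents $q,q'$, where $q'(1-\epsilon/16)=1-\epsilon/32$. Lemma 1 gives $\mathbb E_\pi e^{q(F-sK)}\le\exp(m^{o(1)})$, because $\theta s=o(\log m)$. Together with (7), this proves

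$$\mathbb E_\pi\Big[m^{\epsilon\Phi(\pi)/16}\,\mathbb E_Q[1_{\mathcal E}L_{\rm id}L_\pi]\Big]\le e^{Cm^\kappa}. \tag{9}$$

Let $\mathcal E^\pi$ be the event $\mathcal E$ defined with $G^\pi$ in place of $G$, and put $\tilde L=\mathbb E_\pi[1_{\mathcal E^\pi}L_\pi]$. By symmetry and (9), $\mathbb E_Q\tilde L^2\le e^{Cm^\kappa}$. Finally, $\bar P_B(\mathcal T)\le e^{-m^\kappa}+\mathbb E_Q[1_{\mathcal T}\tilde L]$, and Cauchy–Schwarz completes the proof. ∎

### A.3 Proof of Lemma 3

Consider two centered Gaussian laws whose covariances have spectra in $[2/3,4/3]$. By Pinsker's inequality, their total variation distance is at most $C$ times the Frobenius distance of the covariances. Let

$$\ell=\big\lceil10\log m/\log(1/(D\theta))\big\rceil=o(\log m).$$

Balls of radius $\ell$ in $G$ have $m^{o(1)}$ nodes. Since $r\le m$, (2) gives the following fact.

**Decoupling.** If several node sets are at mutual distance greater than $\ell$, their joint law is within $m^{-8}$, in total variation, of the product of their laws.

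Let $v$ attain $a_G(\kappa)$, and let $v_0$ be a large constant depending on $\epsilon$. There are three cases.

**Case 1: $v>v_0$.** We have $a_G(\kappa)\ge\frac4D\cdot\frac{b(v,\kappa)}{2v}$. For large $v_0$ this gives $Ds/4\ge(1+\epsilon/2)\log m$. Fix $\zeta\in(0,1)$ with $(1-\zeta)^2(1+\epsilon/2)>1$, and let

$$\mathcal T=\big\{\max_\pi Z_{G^\pi}\ge(1-\zeta)Dms/2\big\}.$$

By Lemma 7 with $\mu=1$ and $t=-\zeta$, the true graph reaches this score with probability tending to one. Lemma 7 with $\mu=0$ and $t=1-\zeta$ gives

$$Q(\mathcal T)\le m!\exp\big(-((1-\zeta)^2-o(1))Dms/4\big)\le e^{-m}.$$

**Case 2: $v\le v_0$ and $v+3\kappa\ge4$.** Take $H\subset G$ with $v$ nodes and $e_G(v)$ edges. Put $\sigma^2=e_Hs$, so that $\sigma^2\ge(1+\epsilon)b(v,\kappa)\log m$. Fix $\zeta>0$ so small that

$$\sqrt{v-\kappa+\zeta}-\sqrt{1+\epsilon}\,\big(\sqrt{v-\kappa}-\sqrt{1-\kappa}\big)\le\sqrt{1-\kappa-\zeta}.$$

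Set $u=\sigma\sqrt{2(v-\kappa+\zeta)\log m}$ and $n=\lceil m^\kappa\rceil$. Let $\mathcal T$ be the event that the complete graph on $[m]$ contains $n$ vertex-disjoint copies of $H$, each with score at least $u$. Lemma 7 with $\mu=0$ and $t=u/\sigma^2=O(1)$ gives

$$Q(\mathcal T)\le\frac{m^{vn}}{n!}\,m^{-n(v-\kappa+\zeta-o(1))}\le\big(3m^{-\zeta+o(1)}\big)^n\le e^{-m^\kappa}.$$

Under $P_B^{\rm id}$, Lemma 7 shows that $\sigma^{-2}\log\mathbb Ee^{tZ_H}\to t+t^2/2$ for every real $t$. The lower bound in the Gärtner–Ellis theorem gives

$$P_B^{\rm id}(Z_H\ge u)\ge\exp\Big(-\frac{(u-\sigma^2)_+^2}{2\sigma^2}-o(\log m)\Big)\ge m^{\kappa-1+\zeta-o(1)}.$$

By transitivity, the image of $H$ under a uniform automorphism avoids any given set of fewer than $m/v$ nodes with positive probability. So we can greedily choose $m^{1-o(1)}$ images at mutual distance greater than $\ell$. After decoupling, the number of them with score at least $u$ is binomial, with mean at least $m^{\kappa+\zeta-o(1)}$. Since $\mathcal T$ is permutation invariant, $\bar P_B(\mathcal T)\to1$.

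**Case 3: $v+3\kappa<4$.** If $v=3$, then $\kappa<1/3$ and $b(3,\kappa)/e_G(3)\ge(1+\kappa)/3>\kappa=b(2,\kappa)$, contradicting minimality. So $v=2$ and $a_G(\kappa)=\kappa<2/3$.

Fix $\alpha$ with $\kappa<\alpha<\min\{2/3,(1+\epsilon)\kappa\}$, and put $\tau=2\sqrt{\alpha\log m/r}$. Note that $r\ge s/\theta^2\gg\log m$. Let $f(\rho)$ be the probability that two standard Gaussian vectors in $\mathbb R^r$ with cross-covariance $\rho I$ have cosine at least $\tau$. Splitting one vector along the other gives

$$f(\rho)=\mathbb P\Big(z\ge\frac{\tau}{\sqrt{1-\tau^2}}\,\chi_{r-1}-\frac{\rho}{\sqrt{1-\rho^2}}\,\chi_r\Big),$$

where $z\sim N(0,1)$ and the two chi variables are independent. Thus $f$ is increasing. Both chi variables are $(1+o(1))\sqrt r$ outside an event of probability smaller than any power of $m$. Hence, for $0\le\rho=O(\tau)$,

$$f(\rho)=\exp\big(-r(\tau-\rho)_+^2/2+o(\log m)\big).$$

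Work under $P_B^\pi$ for any fixed $\pi$, with distances taken in $G^\pi$. By (2), the correlation between two nodes is $(1+o(1))\sqrt{s/r}$ on edges, and it is nonnegative and smaller elsewhere. Let $f_0=f(0)$, and let $f_1$ be the least value of $f$ on an edge. Then

$$f_0=m^{-2\alpha+o(1)},\qquad f_1\ge m^{-\alpha/2-o(1)},$$

and $f\le m^{o(1)}f_1$ on every pair. Define

$$h_{jk}=1\{\cos(x_j,x_k)\ge\tau\}-f_0,\qquad \xi_k=\sum_{j<k}h_{jk},$$

$$Y=\sum_k\xi_k,\qquad \Xi=\sum_k\big(\xi_k^2+\mathbb E_Q[\xi_k^2\mid x_1,\dots,x_{k-1}]\big).$$

With $u=mf_1/4$, the test is $\mathcal T=\{Y\ge u,\ \Xi\le u^2/(2m^\kappa)\}$.

By rotation invariance, $h_{jk}$ has mean zero in either argument when that argument is an independent standard Gaussian vector. So the $\xi_k$ are martingale differences under $Q$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ then gives $\mathbb E_Qe^{\lambda Y-\lambda^2\Xi/2}\le1$. Taking $\lambda=2m^\kappa/u$ yields $Q(\mathcal T)\le e^{-m^\kappa}$.

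Under $P_B^\pi$ we have $\mathbb EY\ge\frac{Dm}2(f_1-f_0)\ge mf_1/3$. To bound ${\rm Cov}(h_{ij},h_{kl})$, link any two of the four indices that are within distance $\ell$, and decouple the connected groups. The total error over all terms is $O(m^{-4})$. There are four patterns.

- If some index is alone in its group, both the covariance and $\mathbb E[h_{ij}h_{kl}]$ vanish.
- If the groups are $\{i,j\}$ and $\{k,l\}$, the covariance vanishes.
- The other splittings into two pairs give $m^{2+o(1)}$ terms. Each is at most $f_0$ by Cauchy–Schwarz.
- A single group gives $m^{1+o(1)}$ terms. Each is at most $m^{o(1)}f_1$ by Cauchy–Schwarz.

The same bounds apply to the terms $\mathbb E[h_{ik}h_{jk}]$ of $\mathbb E\sum\xi_k^2$, where the second pattern cannot occur. In the remaining part of $\Xi$, the vector $x_k$ is replaced by an independent one. Only pairs $i,j$ within distance $\ell$ then contribute, which gives $m^{2+o(1)}f_0$ in total. Therefore

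$${\rm Var}\,Y+\mathbb E\,\Xi\le m^{o(1)}(m^2f_0+mf_1)\le u^2m^{-\alpha+o(1)},$$

where the last step uses $\alpha<2/3$. Since $\alpha>\kappa$, the inequalities of Chebyshev and Markov give $P_B^\pi(\mathcal T)\to1$, uniformly in $\pi$. ∎

### A.4 Proof of Theorem 4

**(a)** By continuity, choose $\kappa<\gamma$ with $\|M\|_F^2\le(1-\epsilon/2)a_G(\kappa)\log m$. Fix $\eta>0$, and let $\mathcal T_U$ be the event $\sqrt{{\rm ov}(\hat U,U)}\ge\sqrt{r/p}+\eta$.

A 1-Lipschitz function of a uniform element of $SO(p)$ exceeds its mean by $t$ with probability at most $e^{-c(p-2)t^2}$ [16, Theorem 5.17]. For fixed $\hat U$, the map $U\mapsto\|\hat U^\top U\|_F$ is 1-Lipschitz, with mean at most $r/\sqrt p$. Hence $\mathbb E_UQ(\mathcal T_U)\le e^{-c\eta^2rp}$. Lemma 2 and Jensen's inequality give

$$\mathbb E_U\bar P_{UU^\top}(\mathcal T_U)\le e^{-m^\kappa}+\exp(Cm^\kappa-c\eta^2rp/2)\to0 .$$

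For a randomized estimator, condition on its random seed.

**(b)** Fix $\eta\in(0,\epsilon)$, and choose $\beta\le1$ with $\beta^2\|M\|_F^2=(1+\eta)a_G(\gamma)\log m$. Choose $\gamma<\kappa_1<\kappa_2<1$ with $(1+\eta)a_G(\gamma)\ge(1+\eta/2)a_G(\kappa_2)$. Let $\mathcal T$ be the event of Lemma 3 for $\beta I_r$ and $\kappa_2$.

For each $W\in\mathcal W$, the matrix $W^\top\tilde X$ has law $\bar P_{B_W}$, where $B_W=\beta W^\top UU^\top W$. The net point nearest to $U$ satisfies $\|R\otimes(B_W-\beta I_r)\|_F\le3m^{-3/2}$. By the total variation bound of Section A.3, it passes the test with probability tending to one.

If ${\rm ov}(W,U)\le1-\eta$, then

$$\theta^2\|B_W\|_F^2\le\theta^2\beta^2\|W^\top U\|_F^2\le(1-\eta^2)a_G(\kappa_1)\log m .$$

By Lemma 2, such a $W$ passes with probability at most $e^{-m^{\kappa_1}}+\exp(Cm^{\kappa_1}-m^{\kappa_2}/2)$. Since $|\mathcal W|\le(1+2\sqrt r\,m^2)^{rp}=\exp(m^{\gamma+o(1)})$, with probability tending to one no such $W$ passes. Finally, let $\eta\to0$ sufficiently slowly.

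**(c)** Choose $\kappa<1$ with $s\le(1-\epsilon/2)a_G(\kappa)\log m$, and use Section A.2 with $\epsilon/2$ in place of $\epsilon$. Fix $U$. Let $\pi'$ be a draw from the posterior of $\pi$, and let $K'$ count the edges common to $G^\pi$ and $G^{\pi'}$.

Write $\bar L=\mathbb E_\pi L_\pi$. The triple $(\pi,\pi',X)$ has density $L_\pi L_{\pi'}/\bar L$ with respect to two uniform permutations and $Q$. We have $\bar P_B(\bar L\le1/m)\le1/m$ and $\Phi\ge\kappa K/D$. So (9) gives

$$\mathbb P(K'\ge m^\kappa)\le\frac1m+e^{-m^\kappa}+m\cdot m^{-cm^\kappa}e^{Cm^\kappa}\to0 .$$

Thus $\mathbb EK'=o(m)$. If $p_{jk}$ is the posterior probability that $\{j,k\}$ is an edge, then $\mathbb E\sum_{j<k} p_{jk}^2=\mathbb EK'$. By Cauchy–Schwarz, any list of $Dm/2$ pairs contains at most $\sqrt{(Dm/2)\,\mathbb EK'}=o(m)$ edges in expectation. ∎

### A.5 Proof of Theorem 5

**Lower bounds.** Covering the rank $r$ projections at Frobenius radius $\eta\sqrt r$ requires at least $(c/\eta)^{r(p-r)}$ balls [17]. So there are at least $e^{2rp}$ projections $UU^\top$ at mutual squared distance at least $cr$. Put $M=\theta UU^\top$, and let $\pi$ be uniform. By Fano's inequality, the risk is at least $cr\theta^2$ whenever each resulting law has divergence at most $rp$ from $Q$.

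Write $\bar P$ for the standardized law, and $\bar P'$ for the law with $\Sigma=I$. We use three choices of $\theta$, each with a small constant $c$.

- By convexity and the Gaussian divergence formula, ${\rm KL}(\bar P'\|Q)\le Cmr\theta^2$. Taking $\theta^2=cp/m$ gives the term $rp/m$ in both risks.
- By Lemma 1, ${\rm KL}(\bar P\|Q)\le\log(1+\chi^2(\bar P\|Q))\le Cse^{Cs}$, where $s=r\theta^2$. Taking $s=c\min\{r,\log p\}$ completes the bound on $\mathfrak R$.
- Given $\pi$, the two covariances differ by the factor $g=g(\theta)$ on a subspace of dimension $mr$. Hence ${\rm KL}(\bar P'\|\bar P)\le\frac{mr}2(g-1-\log g)\le Cmr\theta^4$. The Donsker–Varadhan inequality gives
$${\rm KL}(\bar P'\|Q)\le2\,{\rm KL}(\bar P'\|\bar P)+\log(1+\chi^2(\bar P\|Q)).$$
Taking $s=c\min\{r\sqrt{p/m},\log p\}$ completes the bound on $\mathfrak R_I$.

**Least squares.** Put $x=X_{\rm col}$, $J=A^\pi\otimes M$ and $\Delta=A^{\pi'}\otimes M'-J$. Since ${\rm tr}(MM')\ge0$ and ${\rm tr}(A^\pi A^{\pi'})\le Dm$,

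$$\|\Delta\|_F^2\ge Dm\|M'-M\|_F^2. \tag{10}$$

The loss at $(M',\pi')$ minus the loss at $(M,\pi)$ is $x^\top\Psi x$, where $\Psi=\Delta^2-2(I-J)\Delta$. The second term has mean $-2\,{\rm tr}(\Delta(I\otimes\Sigma))=0$, because the diagonal blocks of $\Delta$ vanish. So $\mathbb E\,x^\top\Psi x$ lies between $\frac25\|\Delta\|_F^2$ and $\frac43\|\Delta\|_F^2$. Also $\|\Psi\|_2\le2$ and $\|\Psi\|_F\le3\|\Delta\|_F$.

Let $\xi$ be the maximum of $|x^\top\Psi x-\mathbb E\,x^\top\Psi x|-\frac15\|\Delta\|_F^2$ over $\mathcal N\times S_m$. The Hanson–Wright inequality and (10) give, for $u>0$,

$$\mathbb P(\xi>u)\le2\,m!\,e^{-cu}\sum_{M'\in\mathcal N}e^{-cm\|M'-M\|_F^2}.$$

The matrices of rank at most $2r$ and unit Frobenius norm have an $\eta$-net of size $(9/\eta)^{2r(2p+1)}$ [18, Lemma 3.1]. Thus, for $k\ge1$, at most $(Ck)^{Crp}$ points of $\mathcal N$ lie within $k\sqrt{rp/m}$ of $M$. The last sum is therefore at most $e^{Crp}$, and $\mathbb E\xi_+\le C(m\log m+rp)$.

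Compare the minimizer with the pair formed by $\pi$ and the point of $\mathcal N$ nearest to $M$. This gives $\frac15\|\hat\Delta\|_F^2\le2Drp+2\xi$. By (10), the risk is at most $C(\log m+rp/m)$. The zero estimator has risk at most $r$, and the bound on $\mathfrak R$ follows.

**Known covariance.** If $\Sigma=I$, then $S=XX^\top/m$ has mean $g(M)$. The Hanson–Wright inequality and a $1/4$-net of the sphere give $\mathbb E\|S-g(M)\|_2\le C\sqrt{p/m}$. Let $\hat M$ minimize $\|S-g(M')\|_2$ over $\mathcal M$.

The power series of $g$ has nonnegative coefficients and quadratic coefficient $D$. So $(a-a')^2\le|g(a)-g(a')|$ on $[0,1/(4D)]$. Let $(\hat\theta_i,\hat u_i)$ and $(\theta_j,u_j)$ be the eigenpairs of $\hat M$ and $M$. The weights $\langle\hat u_i,u_j\rangle^2$ of the pairs with a nonzero eigenvalue sum to at most $2r$. Also $g(\hat M)-g(M)$ has rank at most $2r$. By Cauchy–Schwarz,

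$$\|\hat M-M\|_F^2=\sum_{i,j}(\hat\theta_i-\theta_j)^2\langle\hat u_i,u_j\rangle^2\le\sqrt{2r}\,\|g(\hat M)-g(M)\|_F\le4r\|S-g(M)\|_2 .$$

Hence $\mathfrak R_I\le C\min\{r\sqrt{p/m},\ \log m+rp/m\}$. If $m\le p^3$, then $\log m\le3\log p$. Otherwise $r\sqrt{p/m}\le1/2\le\log p$. In both cases the stated bound follows. ∎

### A.6 Proof of Corollary 6

For fixed $v$ and large $m$, $e_G(v)$ equals the profile $e(v)$ of the corresponding infinite graph. The ratios with $v>v_0$ are at least $4/D$ minus a quantity that vanishes as $v_0\to\infty$. The ratio at $v=m$ tends to $4/D$. Hence

$$a_G(\gamma)\to\min\Big\{\frac4D,\ \inf_{v\ge2}\frac{b(v,\gamma)}{e(v)}\Big\}.$$

All three infinite graphs satisfy $e(v)\le D(v-1)/2$, by the profiles below, and $e(v)/v\to D/2$, by taking intervals or squares. So the infimum is at most $4/D$, with equality at $\gamma=1$.

**(a)** Here $e(v)=v-1$. The supremum in (3) shows that $b(v,\gamma)/(v-1)$ increases with $v$.

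**(b)** A set of $v$ nodes meeting $i$ rows and $j$ columns spans at most $2v-i-j$ edges, and $ij\ge v$. Thus $k=e(v)\le2v-2\sqrt v$. This implies $k+\sqrt k\le2(v-1)$: for $v\ge4$ we have $\sqrt k\le2\sqrt v-2$, and for $v=2,3$ we have $k=1,2$.

Let $a=\min\{b(2,\gamma),1\}$. By (3), some $\lambda\in(0,1]$ satisfies $a(1+\lambda)/2+(1-\gamma)/\lambda\le1$. For $\lambda'=\lambda/\sqrt k$,

$$\frac{1+\lambda'}2\,ka+\frac{1-\gamma}{\lambda'}\le\frac{ka}2+\sqrt k\Big(1-\frac a2\Big)\le\frac{k+\sqrt k}2\le v-1 .$$

So $b(v,\gamma)/k\ge a$ for all $v$, and the limit is $a$. Finally, $b(2,7/8)=1$.

**(c)** Order a set of $v$ nodes along the line. Its $(i+1)$-th node has at most $\min(i,\omega)$ earlier neighbors, with equality for an interval. This gives $e(v)$.

Let $\gamma\ge2/3$ and $v\ge\omega$. Put $x=\sqrt{v-\gamma}$, $y=\sqrt{1-\gamma}$ and $z=(\omega+1)/2-\gamma$. Then

$$\frac{b(v,\gamma)}{e(v)}=\frac2\omega\cdot\frac{(x-y)^2}{x^2-z}.$$

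This decreases for $x<z/y$ and then increases to $2/\omega$. Its real minimizer is $v^*(\gamma)=\gamma+z^2/y^2$, which is continuous in $\gamma$ and asymptotic to $(\omega-1)^2/(4(1-\gamma))$. For $v<\omega$, the ratio tends to $4/v>2/\omega$ as $\gamma\to1$. So for $\gamma$ near 1 the integer minimizer is within distance one of $v^*(\gamma)$. Every large integer $v$ equals $v^*(\gamma)$ for some such $\gamma$, and it is then the unique minimizer in a neighborhood of that $\gamma$. ∎
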